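# Finner's inequality and subsampling for strongly Rayleigh point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finner's inequality, the functional form of Shearer's lemma, bounds the expectation of a product of functions of overlapping groups of independent variables. We prove it for strongly Rayleigh point processes with the admissible weights halved, and show that this factor is optimal. The class includes determinantal processes with Hermitian kernels, their versions conditioned on the number of points in a window, and several sampling designs. The regions may overlap in any way, and no decay of correlations is assumed. Consequently, the average of a statistic over the translates $B+y$, $y\in Y$, of a compact region obeys the Laplace transform and variance bounds of a mean of $|Y|/(2|B|)$ independent replicates. With modified constants, this extends to marks from an independent field that is either a local function of white noise or Gaussian of Matérn type. Finite-sample bounds for subsampling follow. For stationary strongly Rayleigh locations, we also remove the maximal correlation condition from the consistency theorems of Politis and Sherman (2001).

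AMS 2020 subject classifications: primary 60E15, 60G55; secondary 62G09, 62M30.

Keywords and phrases: Brascamp–Lieb inequalities, determinantal processes, marked point processes, negative dependence, Shearer's lemma, subsampling.

## 1 Introduction

Let $N$ be a point process on $\mathbf R^d$, and suppose that a mark $Z(s)$ is recorded at each of its points $s$. The data are seen in a single window, and we wish to know the sampling variability of a statistic $h$. Subsampling recomputes $h$ on translates of a smaller region $B$ and forms averages such as

$$\bar h=|Y|^{-1}\int_Y h(B+y)\,dy, \tag{1}$$

where $Y$ is a bounded set of displacements and $|\cdot|$ denotes volume. The replicates in (1) are dependent, both because the regions overlap and because the process itself is dependent. The basic question is how many independent replicates the average is worth.

Politis and Sherman (2001) proved $L_2$ consistency of (1) for general statistics, assuming strong mixing of the marks and a maximal correlation condition on $N$. They verified the latter for Poisson processes and for a cluster process of finite range. Biscio and Waagepetersen (2019) later treated additive statistics under strong mixing at a polynomial rate.

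For repulsive patterns, determinantal processes have become standard models (Lavancier et al., 2015). Available results include mixing bounds that grow with the sizes of the regions (Poinas et al., 2019), covariance bounds for multiplicative functionals (Bufetov, 2026), and normal approximations for exponentially decaying kernels (Cong et al., 2026). The maximal correlation condition, however, already fails for the sine process; see Section 2.1. The concentration inequality of Pemantle and Peres (2014) needs no decay, and covers the larger class of strongly Rayleigh processes. It concerns Lipschitz functionals, and for a general bounded $h$ it is informative about (1) only when $|B|^2$ is small compared with $|Y|$.

For a Poisson process the question is answered by the inequality of Finner (1992). If $f_j\ge0$ depends only on the points in $B_j$, and the weights $w_j>0$ satisfy $\sum_jw_j1_{B_j}\le1$, then

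$$E\prod_{j=1}^m f_j^{w_j}\le\prod_{j=1}^m (Ef_j)^{w_j}. \tag{2}$$

This is dual to the relative entropy form of Shearer's lemma (Chung et al., 1986); see Carlen and Cordero-Erausquin (2009) for the duality.

In the present paper we show that (2) holds for every strongly Rayleigh process whenever $\sum_jw_j1_{B_j}\le1/2$. Thus, as far as these bounds are concerned, the dependence in such a process costs at most half of the replicates. This is so for every statistic, every shape of subregion and every range of dependence.

The closest earlier results are of two kinds. Inequalities like (2) with a factor 2 are known for highly symmetric laws, namely the uniform laws on spheres, permutations and slices of the cube; see Carlen et al. (2004, 2006), Barthe et al. (2011), and Caputo and Salez (2024). For general strongly Rayleigh laws, the entropic independence of Anari et al. (2022) treats single sites and uniformly chosen subsets, and Ercan (2026) treats averages over uniformly chosen subconfigurations. To our knowledge, arbitrary overlapping families have not been treated for this class.

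Our proof uses the stochastic covering property of Pemantle and Peres (2014). It also uses an idea of Caputo et al. (2025) and Caputo and Salez (2024): a coupling with surely bounded displacement controls the Lipschitz constant of the logarithm of a conditional expectation, and this yields entropy inequalities. Theorem 2 below is a variant of their criterion. Chen and Feng (2024) use related couplings to obtain spectral gaps for partitions into blocks.

Section 2 describes the processes and states the main inequality. Section 3 applies it to moment and variance estimation, and Section 4 to confidence intervals and the choice of subsample size. The proofs are collected in Section 5.

## 2 Dependence among overlapping subregions

### 2.1 Assumptions on the locations

Let $V$ be a finite set. A random vector $X\in\{0,1\}^V$ is *strongly Rayleigh* if $E\prod_vz_v^{X_v}\ne0$ whenever all $z_v$ have positive imaginary part. Borcea et al. (2009) showed that this class is closed under taking marginals, conditioning on coordinates, and conditioning on $\sum_vX_v$. It contains determinantal laws with Hermitian kernels, such as uniform spanning trees, and symmetric exclusion processes started from a fixed configuration. It also contains conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012).

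We call a locally finite point process $N$ *strongly Rayleigh* if, for any disjoint bounded Borel sets $D_1,\dots,D_r$, the vector $(N(D_1),\dots,N(D_r))$ is a limit in law of vectors

$$\Big(\sum_{v\in V_1}X_v,\ \dots,\ \sum_{v\in V_r}X_v\Big), \tag{3}$$

where $X$ is strongly Rayleigh and $V_1,\dots,V_r$ partition $V$. Stationarity is not required.

Poisson processes have this property, as do determinantal processes with locally trace class Hermitian kernels $0\le C\le I$ (Lemma 2). The property passes to independent superpositions. By the closure properties above, it also passes to the restriction of $N$ to a bounded window, conditioned on the number of points there. We write $\mathcal F_N(B)$ for the $\sigma$-field generated by the points in $B$.

Politis and Sherman (2001) assume that

$$\rho_N(l;l^d)\to0\quad\text{as }l\to\infty. \tag{4}$$

Here $\rho_N(l;l^d)$ is the supremum of the maximal correlation between $\mathcal F_N(E)$ and $\mathcal F_N(E+s)$, over compact convex sets $E$ of volume at most $l^d$ and translates at sup-distance at least $l$.

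This fails for the sine process on $\mathbf R$, whose kernel $\sin\pi(s-t)/\pi(s-t)$ is a projection. Let $\varphi\ge0$ be a nonzero Lipschitz function supported in $[0,1]$, and put $\xi_1=\int\varphi(s/l)N(ds)$ and $\xi_2=\int\varphi(s/l-2)N(ds)$. With $k_l(u)=\sin^2(\pi lu)/(\pi u)^2$,

$$Var(\xi_i)=\tfrac12\iint(\varphi(u)-\varphi(v))^2k_l(u-v)\,du\,dv,$$

$$Cov(\xi_1,\xi_2)=-\iint\varphi(u)\varphi(v-2)k_l(u-v)\,du\,dv.$$

The variances are bounded in $l$, while the covariance has a nonzero limit by the Riemann–Lebesgue lemma.

### 2.2 The main inequality

**Theorem 1:** *Let $N$ be strongly Rayleigh. Let $B_1,\dots,B_m$ be Borel sets and $w_1,\dots,w_m$ positive numbers with*

$$\sum_{j:\,s\in B_j}w_j\le\frac12\quad\text{for all }s. \tag{5}$$

*Then (2) holds for all nonnegative, integrable, $\mathcal F_N(B_j)$-measurable $f_j$. The number $1/2$ cannot be increased.*

For example, if no location belongs to more than $k$ of the regions, then any events $A_j\in\mathcal F_N(B_j)$ satisfy

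$$P(A_1\cap\dots\cap A_m)\le\prod_jP(A_j)^{1/(2k)}.$$

The next corollary gives the dual form. Write $D(Q\|P)$ for relative entropy, and $D_B(Q\|P)$ for the relative entropy of the restrictions to $\mathcal F_N(B)$.

**Corollary 1:** *Let $N$ be strongly Rayleigh with law $P$, and assume (5). For every law $Q$ and every square integrable function $T$ of $N$,*

$$\sum_jw_jD_{B_j}(Q\|P)\le D(Q\|P),\qquad \sum_jw_j\,Var\,E[T\mid\mathcal F_N(B_j)]\le Var(T).$$

Suppose that one of finitely many regions is chosen independently of $N$, and that it covers each location with probability at most $\lambda$. On average it then carries at most a fraction $2\lambda$ of the information about any alternative, and explains at most a fraction $2\lambda$ of the variance of any statistic. For independent variables, with $\lambda$ in place of $2\lambda$, see Galicza and Pete (2024).

An inequality of Efron–Stein type also follows.

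**Corollary 2:** *Let $N$ be strongly Rayleigh, let $B_1,\dots,B_m$ be disjoint Borel sets with $m\ge2$, and let $T$ be square integrable and $\mathcal F_N(\bigcup_kB_k)$-measurable. Then*

$$Var(T)\le\sum_{i<j}E\,Var\Big(T\ \Big|\ \mathcal F_N\Big(\bigcup_{k\ne i,j}B_k\Big)\Big).$$

Single regions would not suffice here. If the total count is fixed, then $T=N(B_1)$ is determined by any $m-1$ of the regions.

Hermitian symmetry is essential in the determinantal case. On $\{1,\dots,m\}$, let $C(i,j)=1/2$ for $i\le j$ and $C(i,j)=-1/2$ for $i>j$. All nonempty principal minors equal $1/2$, so the process is full or empty with equal probabilities. For singletons with a common weight $w$, inequality (2) then forces $w\le1/m$.

Theorem 1 is deduced from a criterion that does not involve negative dependence. For vectors $x,x'$ indexed by $V$, let $d_B(x,x')$ be the number of $v\in B$ with $x_v\ne x'_v$.

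**Theorem 2:** *Let $X=(X_v)_{v\in V}$ have finite support $\Omega$, and let $\kappa\ge1$. Suppose that for all $B\subset V$ and $x,x'\in\Omega$, the conditional laws of $X$ given $X_B=x_B$ and given $X_B=x'_B$ have a coupling $(\xi,\xi')$ with*

$$d_V(\xi,\xi')\le\kappa\,d_B(x,x')\quad\text{almost surely}. \tag{6}$$

*Then (2) holds for nonnegative functions $f_j(X_{B_j})$ whenever $\sum_jw_j1_{B_j}\le1/\kappa$.*

For integer $\kappa$ this is sharp, as $\kappa$ identical copies of a fair bit show.

As a further example, let $X$ indicate the vertices left uncovered by a random matching of a finite graph, chosen with probability proportional to a product of edge weights. Draw independent matchings from the two conditional laws, and exchange them along those paths of their symmetric difference that have an endpoint in $B$. This involution preserves weights and interchanges the two conditions. It alters $X$ only at the ends of at most $d_B(x,x')$ paths, so (6) holds with $\kappa=2$.

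### 2.3 Assumptions on the marks

Let $Z$ be a jointly measurable random field independent of $N$, and let $\mathcal F_Z(B)$ be generated by $\{Z(s),s\in B\}$. For compact $B$, put $B^R=B+[-R,R]^d$.

**Condition M$(q,R)$**, for $q\ge1$ and $R\ge0$: *inequality (2) holds for nonnegative, integrable, $\mathcal F_Z(B_j)$-measurable $f_j$ whenever the $B_j$ are compact and $\sum_jw_j1_{B_j^R}\le1/q$.*

Unmarked data correspond to a constant field, with $q=1$ and $R=0$.

**Proposition 1:** *(a) If $Z(s)$ is a function of the restriction to $s+[-R,R]^d$ of an independently scattered random measure, such as white noise, then M$(1,R)$ holds.*

*(b) Let $Z$ be stationary and Gaussian with spectral density $g$. Suppose that $g(\omega)(1+|\omega|^2)^\nu$ is bounded away from $0$ and $\infty$ for some $\nu>d/2$. Then for every $R>0$ there is a finite $q$ for which M$(q,R)$ holds.*

Part (b) covers the Matérn family, including the exponential covariances in the simulations of Politis and Sherman (2001).

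## 3 Moment and variance estimation

### 3.1 The effective number of replicates

Fix a compact set $B$ and a probability measure $\pi$ of bounded support on the displacements. Let $h(B+y)$ be a real statistic of the marked points in $B+y$, jointly measurable in $y$ and the data. Put

$$\bar h=\int h(B+y)\,\pi(dy),\qquad h^*=h(B+U),$$

where $U$ has law $\pi$ and is independent of the data. Under stationarity, $h^*$ has the law of $h(B)$.

Let $p=\max(2,q)$, and let $M>0$ be any number such that

$$Mp\lambda\le1,\qquad\text{where }\lambda=\sup_s\pi\{y:s\in B^R+y\}. \tag{7}$$

For the average (1) we may take $M=|Y|/(p|B^R|)$, which is $|Y|/(2|B|)$ for unmarked data. A discrete $\pi$ gives the gridded approximations used in practice.

**Theorem 3:** *Let $N$ be strongly Rayleigh, assume M$(q,R)$ and (7), and let $E|h^*|<\infty$. Then for every real $\gamma$,*

$$E\exp(M\gamma\bar h)\le\big(E\exp(\gamma h^*)\big)^M. \tag{8}$$

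*If $h^*$ is square integrable, then*

$$Var(\bar h)\le Var(h^*)/M. \tag{9}$$

*If $0\le h\le1$, $Eh^*\le\eta$ and $0<\eta<a\le1$, then*

$$P(\bar h\ge a)\le e^{-M\,\mathrm{kl}(a,\eta)}\le e^{-2M(a-\eta)^2}, \tag{10}$$

*where $\mathrm{kl}(a,\eta)=a\log\frac a\eta+(1-a)\log\frac{1-a}{1-\eta}$.*

For a mean of $M$ independent copies of $h^*$, both (8) and (9) are equalities. For overlapping functions of independent variables, the analogue of (10) is due to Gavinsky et al. (2015).

### 3.2 The variance estimator

For a statistic $S$ and a normalizing constant $\tau>0$, define

$$\hat\theta=\tau^2\int\big(S(B+y)-\bar S\big)^2\pi(dy),\qquad t^*=\tau(S^*-ES^*).$$

The regular case is $\tau=|B|^{1/2}$, but any rate is allowed.

**Theorem 4:** *Let $N$ be strongly Rayleigh, assume M$(q,R)$ and (7), and let $E(t^*)^4<\infty$. Then*

$$E\big(\hat\theta-Var(t^*)\big)^2\le\frac{5\,E(t^*)^4}{M}.$$

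Now consider the setting of Politis and Sherman (2001). The processes $N$ and $Z$ are stationary, and the window is $K_n=nK$, with $K$ compact and convex with nonempty interior. The subregion is $B_n=K_{\lfloor cn\rfloor}$, where $c=c_n\to0$ and $cn\to\infty$. The law $\pi$ is uniform on the displacements that keep $B_n$ inside $K_n$.

We may then take $M\sim c^{-d}/p$. If $E(t^*)^4$ stays bounded and $Var(t^*)\to\theta$, Theorem 4 gives

$$E(\hat\theta-\theta)^2\le2\big(Var(t^*)-\theta\big)^2+O(c^d).$$

The first term depends on the statistic and is not controlled by our results. When $Var(t^*)-\theta=O(1/(cn))$, the bound is optimized in order by $c\asymp n^{-2/(d+2)}$, the choice that those authors conjectured for the sample mean. The mean squared error is then $O(n^{-2d/(d+2)})$. We do not prove a matching lower bound.

For consistency alone, Condition M is unnecessary. Define $\alpha_Z(l;l^d)$ like $\rho_N(l;l^d)$, using the strong mixing coefficient between $\mathcal F_Z(E)$ and $\mathcal F_Z(E+s)$.

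**Corollary 3:** *In the stationary setting just described, let $N$ be strongly Rayleigh and suppose that $\alpha_Z(l;l^d)\to0$. If $Eh(K_n)\to\mu$ and $\sup_nE|h(K_n)|^{2+\delta}<\infty$ for some $\delta>0$, then $\bar h\to\mu$ in $L_2$.*

This is Theorem 1 of Politis and Sherman (2001) with condition (4) deleted. Their Theorem 2, on the variance estimator, uses (4) only through their Theorem 1, so it extends in the same way.

## 4 Some practical consequences

### 4.1 Confidence intervals in finite samples

Let $S$ estimate a parameter $\beta$. For $a\le1$, define the interval

$$I_a=\big\{x:\ \pi\{y:S(B+y)<x\}<a\ \text{ and }\ \pi\{y:S(B+y)>x\}<a\big\}.$$

**Corollary 4:** *Let $N$ be strongly Rayleigh, and assume M$(q,R)$ and (7). If $P(S^*<\beta)\le\eta$ and $P(S^*>\beta)\le\eta$, where $0<\eta<a\le1$, then*

$$P(\beta\notin I_a)\le2e^{-M\,\mathrm{kl}(a,\eta)}.$$

For a median-unbiased estimator, the range of the replicates is therefore a 95% confidence interval as soon as $M\ge5.33$. No limit law, rate of convergence or knowledge of the kernel is needed. The interval reflects the precision of the estimator on $B$, rather than on the whole window. Kuchibhotla et al. (2024) developed this construction for disjoint batches of independent data.

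### 4.2 Data-based subsample sizes

With $K$ as above, take $B=bK$ for an integer $b<n$, and let $\pi$ be uniform on $(n-b)K$. Let $L_{n,b}(x)=\pi\{y:h(B+y)\le x\}$ be the distribution function of the replicates, and put $J_{n,b}=EL_{n,b}$.

**Corollary 5:** *Let $N$ be strongly Rayleigh and assume M$(q,R)$. If $c_n^d\log n\to0$, then*

$$\max_{1\le b\le c_nn}\ \sup_x|L_{n,b}(x)-J_{n,b}(x)|\to0\quad\text{almost surely}.$$

Hence the sampling error of $L_{n,b}$ vanishes under any data-based rule that selects $b$ in this range.

## 5 Technical proofs

**Proof of Theorem 2:**

Let $\lambda=\max_v\sum_{j:v\in B_j}w_j$. By continuity in the weights and the functions, we may assume that $\kappa\lambda<1$ and that every $f_j$ is strictly positive. By homogeneity we may assume that $Ef_j=1$. Put $F=\prod_jf_j^{w_j}$. We must show that $EF\le1$.

We use an iteration of Blahut–Arimoto type (Blahut, 1972):

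$$\tilde f_j=\frac{E[F\mid X_{B_j}]}{EF},\qquad \tilde F=\prod_j\tilde f_j^{\,w_j}.$$

Each $\tilde f_j$ is again a positive function of $X_{B_j}$ with mean one.

*The iteration does not decrease $EF$.* Let $Q$ be the law with density $F/EF$. Its marginal on $B_j$ has density $\tilde f_j$. By Jensen's inequality,

$$\log\frac{E\tilde F}{EF}=\log E_Q\frac{\tilde F}{F}\ge\sum_jw_jE_Q\log\frac{\tilde f_j}{f_j}=\sum_jw_jE\Big[\tilde f_j\log\frac{\tilde f_j}{f_j}\Big]\ge0. \tag{11}$$

The last step holds because each expectation is a relative entropy between two probability densities.

*The iteration flattens $F$.* Let $\ell(F)$ be the least number $\ell\ge0$ such that $|\log F(x)-\log F(x')|\le\ell\,d_V(x,x')$ on $\Omega$. It is finite since $\Omega$ is finite. Fix $x,x'\in\Omega$ and take the coupling (6) for $B=B_j$. Almost surely,

$$F(\xi)\le F(\xi')\exp\{\kappa\,\ell(F)\,d_{B_j}(x,x')\}.$$

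Taking expectations, and then interchanging $x$ and $x'$, gives

$$|\log\tilde f_j(x)-\log\tilde f_j(x')|\le\kappa\,\ell(F)\,d_{B_j}(x,x'). \tag{12}$$

Moreover,

$$\sum_jw_jd_{B_j}(x,x')=\sum_{v:\,x_v\ne x'_v}\ \sum_{j:\,v\in B_j}w_j\le\lambda\,d_V(x,x').$$

Multiplying (12) by $w_j$ and summing therefore yields $\ell(\tilde F)\le\kappa\lambda\,\ell(F)$.

Now let $F_0=F,F_1,F_2,\dots$ be the successive iterates. Then $\ell(F_k)\to0$. By (12), the ratio of the maximum to the minimum of each iterated $f_j$ tends to one. These functions have mean one, so they tend to one uniformly, and hence $EF_k\to1$. By (11), $EF\le EF_k$ for all $k$. Thus $EF\le1$. □

**Lemma 1:** *If $X\in\{0,1\}^V$ is strongly Rayleigh and $\sum_jw_j1_{B_j}\le1/2$ on $V$, then (2) holds for nonnegative functions $f_j(X_{B_j})$.*

*Proof.* Suppose first that every configuration has positive probability. Pemantle and Peres (2014, Section 2) proved that strongly Rayleigh vectors have the following stochastic covering property. If $x'_B$ is obtained from $x_B$ by changing one 0 to a 1, the two conditional laws of $X_{V\setminus B}$ can be coupled so that the second configuration either equals the first or is obtained from it by changing one 1 to a 0.

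This gives (6) with $\kappa=2$ when $d_B(x,x')=1$. In general, pass from $x_B$ to $x'_B$ one coordinate at a time and glue the couplings. All intermediate conditions have positive probability. Thus (6) holds with $\kappa=2$, and Theorem 2 applies.

For general $X$, flip each coordinate independently with probability $\epsilon\in(0,1/2)$. The generating function $G$ of $X$ is replaced by

$$G\big((\phi(z_v))_{v\in V}\big)\prod_v(1-\epsilon+\epsilon z_v),\qquad \phi(z)=\frac{(1-\epsilon)z+\epsilon}{\epsilon z+1-\epsilon}.$$

The map $\phi$ has real coefficients and determinant $1-2\epsilon>0$, so it preserves the upper half-plane. The new vector is therefore strongly Rayleigh, and it has full support. Apply the first case and let $\epsilon\to0$. □

**Lemma 2:** *A determinantal process with a locally trace class Hermitian kernel $0\le C\le I$ on $L_2(\mathbf R^d)$ is strongly Rayleigh.*

*Proof.* This is the usual transfer to the discrete case; cf. Lyons (2014). Let $C_D$ be the compression of $C$ to $L_2(D_1\cup\dots\cup D_r)$. Choose an orthonormal basis of each $L_2(D_i)$, and let $\Pi_k$ project onto the span of the first $k$ elements of each basis.

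On this span, the matrix of $\Pi_kC_D\Pi_k$ is Hermitian with spectrum in $[0,1]$. It defines a strongly Rayleigh determinantal vector, whose block sums (3) have generating function

$$\det\Big(I+\sum_i(z_i-1)1_{D_i}\Pi_kC_D\Pi_k\Big).$$

Since $\Pi_kC_D\Pi_k\to C_D$ in trace norm, this converges to the Fredholm determinant that generates $(N(D_1),\dots,N(D_r))$. □

**Proof of Theorem 1:**

Intersect the half-open dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ with the atoms of the partition generated by $B_1,\dots,B_m$. Call the nonempty intersections $D_1,\dots,D_r$. Let $\mathcal F_{j,k}$ be generated by those $N(D_i)$ with $D_i\subset B_j$. As $k\to\infty$, these $\sigma$-fields increase and generate $\mathcal F_N(B_j)$.

Suppose first that each $f_j$ is bounded and $\mathcal F_{j,k}$-measurable. For an approximating vector (3), replace $B_j$ by the union of those $V_i$ with $D_i\subset B_j$. The total weight covering $v\in V_i$ equals the total weight covering any point of $D_i$, so it is at most $1/2$. Lemma 1 gives (2) for the approximating vectors. As the counts are discrete, convergence in law gives (2) for $N$.

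For bounded $\mathcal F_N(B_j)$-measurable $f_j$, apply this to $E[f_j\mid\mathcal F_{j,k}]$ and use martingale convergence. Monotone convergence then removes the boundedness.

For optimality, let $N$ consist of one point, uniform on the union of two disjoint sets $B_1,B_2$ of equal volume. This process is determinantal of rank one. Take $f_1=1\{N(B_1)=1\}$, $f_2=1\{N(B_2)=0\}$ and $w_1=w_2=w$. Then (2) reads $1/2\le2^{-2w}$, which forces $w\le1/2$. □

The same argument, with one point placed at either $s$ or $t$, gives a necessary condition for (2) to hold for all strongly Rayleigh processes: the sets that meet any pair $\{s,t\}$ must have total weight at most one. We do not know whether this condition, which is weaker than (5), is sufficient.

**Proof of Corollary 1:**

We may assume that $D(Q\|P)<\infty$. Let $f_j$ be the density of $Q$ on $\mathcal F_N(B_j)$. The variational inequality for relative entropy and (2) give

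$$\sum_jw_jE_Q\log f_j\le D(Q\|P)+\log E\prod_jf_j^{w_j}\le D(Q\|P).$$

Next apply (2) to $f_j=\exp(\epsilon u_j)$ with $u_j$ bounded and $\mathcal F_N(B_j)$-measurable. Taking logarithms and comparing terms of order $\epsilon^2$ gives

$$Var\Big(\sum_jw_ju_j\Big)\le\sum_jw_jVar(u_j).$$

This extends to square integrable $u_j$ by truncation. Take $u_j=E[T\mid\mathcal F_N(B_j)]$ and let $A=\sum_jw_jVar(u_j)$. Then $A=Cov(T,\sum_jw_ju_j)\le(A\,Var(T))^{1/2}$, so $A\le Var(T)$. □

**Proof of Corollary 2:**

For $I\subset\{1,\dots,m\}$, let $g(I)$ be the expected conditional variance of $T$ given the regions $B_k$ with $k\notin I$.

Consider first a finite strongly Rayleigh vector. Its conditional laws are strongly Rayleigh. Applying Corollary 1 conditionally, with weight $1/2$ on each $B_i$, $i\in I$, gives

$$\sum_{i\in I}\big(g(I)-g(I\setminus\{i\})\big)\le2g(I).$$

If $g_r$ is the average of $g(I)$ over $|I|=r$, it follows that $g_{r-1}\ge(1-2/r)g_r$. Multiplying over $3\le r\le m$ gives $\binom m2g_2\ge g_m=Var(T)$, which is the claim.

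Conditioning only on the block sums (3) can only increase $g(I)$. For a bounded function $T$ of these sums, $g(I)$ then becomes the infimum of $E(T-\psi)^2$ over functions $\psi$ of the conditioning sums with $|\psi|\le\sup|T|$. It is thus continuous in total variation, and hence under convergence in law of the counts.

The claim therefore holds for the counts of $N$ at stage $k$ of the proof of Theorem 1. Apply it to the conditional expectation of a bounded $T$ given these counts, and let $k\to\infty$. Truncation completes the proof. □

**Proof of Proposition 1:**

For (a), the restrictions of the random measure to the atoms of the partition generated by the $B_j^R$ are independent. The result is then the inequality of Finner (1992).

For (b), use the unitary Fourier transform, and define $G\in L_2$ by $\hat G(\omega)=(1+|\omega|^2)^{-\nu/2}$. Let $\chi\ne0$ be smooth, real, even and supported in $[-R,R]^d$, with $\hat\chi\ge0$. The ratio $\hat G(\omega-\zeta)/\hat G(\omega)$ and its reciprocal are at most $(2+2|\zeta|^2)^{\nu/2}$. Hence $\hat\chi*\hat G$ lies between two positive multiples of $\hat G$. A suitable multiple $\psi$ of $\chi G$ therefore satisfies $|\hat\psi|^2\le g\le q|\hat\psi|^2$ for some finite $q$.

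We may center $Z$. To a finite sum $u=\sum_ka_kZ(s_k)$ associate the function $\tilde u=\sum_ka_k\psi(\cdot-s_k)$, so that $\|\tilde u\|^2\le Var(u)\le q\|\tilde u\|^2$. If $u_j$ involves only points of $B_j$, then $\tilde u_j$ is supported in $B_j^R$. When $\sum_jw_j1_{B_j^R}\le1/q$, the pointwise Cauchy–Schwarz inequality gives

$$Var\Big(\sum_jw_ju_j\Big)\le q\Big\|\sum_jw_j\tilde u_j\Big\|^2\le\sum_jw_j\|\tilde u_j\|^2\le\sum_jw_jVar(u_j).$$

Let $\Pi_j$ be the orthogonal projection onto the span of finitely many $Z(s)$ with $s\in B_j$, and put $A=\sum_jw_j\Pi_j$. Taking $u_j=\Pi_ju$ shows that $A^2\le A$, and so $A\le I$.

We now use the Gaussian form of the geometric Brascamp–Lieb inequality; see Barthe et al. (2011). It states that (2) holds for functions $f_j(\Pi_jW)$ of a standard Gaussian vector $W$ when $\sum_jw_j\Pi_j=I$. The case $A\le I$ follows by adding the spectral projections of $I-A$, with constant functions. This proves (2) for functions of finitely many coordinates. Martingale convergence and Fatou's lemma give the general case. □

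**Proof of Theorem 3:**

Let $E^N$ denote expectation given $N$. Let $f_j\ge0$ be integrable statistics of the marked points in compact sets $B_j$, with $\sum_jw_j1_{B_j^R}\le1/p$. For fixed $N$, each $f_j$ is $\mathcal F_Z(B_j)$-measurable. By independence, $E^Nf_j$ is $\mathcal F_N(B_j)$-measurable. Condition M and Theorem 1 thus give

$$E\prod_jf_j^{w_j}\le E\prod_j(E^Nf_j)^{w_j}\le\prod_j(Ef_j)^{w_j}. \tag{13}$$

Let $y_1,y_2,\dots$ be independent with law $\pi$, and independent of the data. We claim that almost surely

$$\limsup_{k\to\infty}\ \sup_s\ k^{-1}\#\{i\le k:s\in B^R+y_i\}\le\lambda. \tag{14}$$

Let $\lambda_\epsilon$ be defined like $\lambda$, with $R+\epsilon$ in place of $R$. Only $s$ in a bounded set matter. Replacing $s$ by the nearest point of a finite $\epsilon$-net, the strong law bounds the left side of (14) by $\lambda_\epsilon$.

As $\epsilon\to0$, near-maximizers for $\lambda_\epsilon$ have a limit point $s_0$. Hence $\lim_{\epsilon\to0}\lambda_\epsilon\le\pi(s_0-B^{R+\epsilon'})$ for every $\epsilon'>0$. Since $B^R$ is compact, the right side decreases to $\pi(s_0-B^R)\le\lambda$ as $\epsilon'\to0$. This proves (14).

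We may assume that $E\exp(\gamma h^*)<\infty$. Fix $0<M'<M$ and condition on the sequence $(y_i)$. By (7) and (14), for large $k$ the weights $M'/k$ on the sets $B+y_i$, $i\le k$, are admissible in (13). Together with the arithmetic–geometric mean inequality, this gives

$$E\exp\Big(\frac{M'\gamma}{k}\sum_{i\le k}h(B+y_i)\Big)\le\Big(\frac1k\sum_{i\le k}Ee^{\gamma h(B+y_i)}\Big)^{M'}.$$

By the strong law and Fubini's theorem, two things hold for almost every sequence $(y_i)$. The right side tends to $(Ee^{\gamma h^*})^{M'}$, and $k^{-1}\sum_{i\le k}h(B+y_i)\to\bar h$ almost surely. Fatou's lemma, first as $k\to\infty$ and then as $M'\uparrow M$, proves (8).

For bounded $h$, take logarithms in (8) and compare terms of order $\gamma^2$ to obtain (9). Truncation extends (9) to square integrable $h^*$, because $E\bar h^2\le E(h^*)^2$ for every statistic.

Finally, if $0\le h\le1$, then $Ee^{\gamma h^*}\le1+\eta(e^\gamma-1)$ for $\gamma\ge0$. Markov's inequality and optimization over $\gamma$ give the first bound in (10). The second is Pinsker's inequality. □

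**Proof of Theorem 4:**

Put $t_y=\tau(S(B+y)-ES^*)$, $\bar t=\int t_y\,\pi(dy)$ and $A=\int t_y^2\,\pi(dy)$. Then $\hat\theta=A-\bar t^{\,2}$ and $\bar t^{\,2}\le A$. Write $v=E(t^*)^2$ and $\sigma^2=Var((t^*)^2)$. By (9),

$$E\bar t^{\,2}\le v/M,\qquad \|A-v\|_2\le\sigma/\sqrt M.$$

The number $x=\|\bar t^{\,2}\|_2$ is finite and satisfies

$$x^2\le E[\bar t^{\,2}A]=vE\bar t^{\,2}+E[\bar t^{\,2}(A-v)]\le v^2/M+x\sigma/\sqrt M.$$

Hence $x\le(v+\sigma)/\sqrt M$, and

$$\|\hat\theta-v\|_2\le\frac{v+2\sigma}{\sqrt M}\le\Big(\frac{5(v^2+\sigma^2)}M\Big)^{1/2}.$$

Since $v^2+\sigma^2=E(t^*)^4$, the result follows. □

**Proof of Corollary 3:**

By stationarity, $E\bar h=Eh(B_n)\to\mu$. As in Politis and Sherman (2001), we condition on the locations:

$$Var(\bar h)=Var(E^N\bar h)+E\,Var^N(\bar h).$$

Each $E^Nh(B_n+y)$ is a statistic of the unmarked points in $B_n+y$. By (9) with $q=1$ and $R=0$, the first term is $O(c^d)$.

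The second term is the average of $E\,Cov^N(h(B_n+x),h(B_n+y))$ over $x$ and $y$. Let $l=|B_n|^{1/d}$. Pairs of regions at distance less than $l$ form a fraction $O(c^d)$ of all pairs, and their covariances are bounded. For the other pairs, the covariance inequality for strong mixing (Doukhan, 1994), applied given $N$ and followed by Hölder's inequality, gives the bound

$$8\,\alpha_Z(l;l^d)^{\delta/(2+\delta)}\big(E|h(B_n)|^{2+\delta}\big)^{2/(2+\delta)}.$$

This tends to zero. □

**Proof of Corollary 4:**

Apply (10) to the statistics $1\{S<\beta\}$ and $1\{S>\beta\}$. □

**Proof of Corollary 5:**

Fix $\epsilon\in(0,1)$ and drop the subscripts $n,b$. Let $x_i=\inf\{x:J(x)\ge i\epsilon\}$ for the integers $1\le i<1/\epsilon$. By monotonicity, $\sup_x|L(x)-J(x)|\le2\epsilon$ provided that

$$L(x_i)\ge J(x_i)-\epsilon\quad\text{and}\quad L(x_i-)\le J(x_i-)+\epsilon$$

for all these $i$. By (10), this fails with probability at most $(2/\epsilon)e^{-2M\epsilon^2}$.

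Here we may take $M=(n-b)^d|K|/(p|(bK)^R|)$. For large $n$ and $1\le b\le c_nn$, this is at least a constant times $c_n^{-d}$, which grows faster than $\log n$. The probabilities are therefore summable over $b$ and $n$, and the Borel–Cantelli lemma applies. □
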